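# Gradient Descent on the Reverse Fisher Divergence Learns Gaussian Mixtures without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching trains a student distribution by comparing its score with that of a teacher. Tyurin (2026) showed that gradient descent (GD) on the *reverse* Fisher divergence moves each student component close to a teacher component, provided the teacher's means are separated. That result does not in general recover the teacher distribution, and it leaves overlapping components open. We remove both limitations. The teacher is any finite mixture of identity-covariance Gaussians in $\mathbb R^d$, with arbitrary weights and no separation. The student has $n$ equally weighted components of fixed width $\sigma=1/\mathrm{polylog}(n)$. For every fixed teacher, $k$ steps of plain GD from a standard Gaussian initialization give loss $\widetilde O(1/k+1/n)$ with probability at least $1-2e^{-n}$, and the student converges in total variation. Every local minimum is within a polylogarithmic factor of the global one. In contrast, for $\sigma=1$, spurious local minima persist for every $n$. The proof rests on a dimension-free gradient dominance inequality for the Fisher divergence that does not need log-concavity.

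## 1 Introduction

Score matching (Hyvärinen, 2005) is a basic tool for generative modeling and for inference with unnormalized densities. Given a teacher $\bar p$ and a student $p_\mu$, one seeks parameters $\mu$ for which the two scores agree. The resulting problem is nonconvex even for Gaussian mixture models (GMMs). *Can GD recover a multimodal teacher from an uninformed start? Do its modes have to be far apart? How large must the student be?*

We study these questions for the *reverse Fisher divergence*
$$L(\mu)=\mathbb E_{x\sim p_\mu}\,|\nabla\log p_\mu(x)-\nabla\log\bar p(x)|^2. \tag{1}$$
It uses only the teacher's score, and it underlies score-based variational inference (Yang et al., 2019).

### 1.1 Related work

**Score matching and EM for GMMs.** For the forward divergence, Shah et al. (2023) treat two symmetric components from a random start and separated mixtures from a warm start. Zhang et al. (2025) show that GD can fail even for a Gaussian teacher. The closest work is Tyurin (2026), who studies (1) with unit-variance students. He proves global convergence for a Gaussian teacher, and convergence of each student mean to a neighborhood of its nearest teacher mean under $\widetilde\Omega(1)$ separation.

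For the likelihood, overparameterized gradient EM converges globally on well-separated mixtures (Zhou et al., 2025), and a variant can fail below $\sqrt d$ separation (Zhang et al., 2026). Balanov and Bendory (2026) need no separation. Their theorem concerns EM with free weights in dimension one and gives no rate.

**Particle methods.** Huix et al. (2024) fit fixed-variance, equal-weight mixtures in reverse KL divergence. They bound the gradient norm along GD and the error of the best mixture, but do not show that GD finds such a mixture. Banerjee et al. (2025) analyze Stein variational gradient descent through the joint relative entropy of all particles, and we borrow this device. Balasubramanian (2026) applies it to drifting models, obtaining time-averaged bounds under regularity assumptions on the trajectory.

**The continuum flow.** The Wasserstein gradient flow of the Fisher divergence is the quantum drift-diffusion equation. Gianazza et al. (2009) prove its exponential convergence for strongly log-concave targets. We use the idea of differentiating along an auxiliary flow (Matthes et al., 2009). Our choice of flow is suggested by the Hellinger contractivity found by Jüngel and Pinnau (2000) and used by Fischer (2013).

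### 1.2 Motivation and contributions

Tyurin (2026) proposed (1) in search of a loss without spurious optima on which GD converges globally. He lists small separation and more general distributions as open directions. His total variation bound also contains a term that need not vanish, because the initialization decides how much mass each mode receives.

♠ **(Arbitrary mixtures).** We prove the rate $\widetilde O(1/k+1/n)$ for every identity-covariance GMM teacher (Theorem 2.1). To our knowledge, this is the first global rate for GD on a score matching loss that covers all such teachers.

♣ **(Lower bounds).** The rate $1/n$ is optimal for our student, up to logarithms. With unit-variance students, no amount of overparameterization removes spurious minima (Theorem 2.6).

♦ **(Other targets).** Global convergence extends, at a slower rate, to a class of possibly multimodal posteriors (Theorem 3.1).

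♥ **(Proof techniques).** We prove a gradient dominance inequality for the Fisher divergence (Theorem 2.5). From it we deduce that the *Laplacian* of $L$ is negative at every stationary point of large loss. GD expands volume near such points, so it cannot stay there.

### 1.3 Preliminaries

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ on $\mathbb R^d$, and let $\varphi=\varphi_1$. We take
$$\bar p(x)=\sum_{a=1}^m\omega_a\varphi(x-\bar\mu_a),\qquad p_\mu(x)=\frac1n\sum_{i=1}^n\varphi_\sigma(x-\mu_i).$$
Set
$$R=\max\{1,\max_a|\bar\mu_a|\},\qquad \omega=\min_a\omega_a>0,\qquad G=7R^3+R\log(1/\omega).$$
Let $\bar m(x)$ and $\bar C(x)$ be the mean and covariance of $\bar\mu_a$ under the weights $\bar r_a(x)=\omega_a\varphi(x-\bar\mu_a)/\bar p(x)$. Then $\nabla\log\bar p=\bar m-x$ and $\nabla\bar m=\bar C$. The norm $|\cdot|$ is Euclidean or Frobenius.

**Gradient descent.** The method is $\mu^{k+1}=\mu^k-\gamma\nabla L(\mu^k)$. For a sufficiently large absolute constant $C_0$, we assume
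$$0<\sigma\le e^{-C_0G^2}(d+\log n)^{-C_0},\qquad 0<\gamma\le\sigma^5n. \tag{2}$$
We write $\varepsilon_n=1/(\sigma^{4d+5}n)$. Finally, let
$$\rho=\sum_a\omega_a\varphi_{\sqrt{1-\sigma^2}}(\cdot-\bar\mu_a),\qquad\beta=\nabla\log\rho,$$
so that $\bar p=\rho*\varphi_\sigma$. The density $\rho$ is used only in the analysis.

## 2 Learning an Arbitrary Gaussian Mixture

> **Theorem 2.1 (Global convergence of GD).** Assume (2).
>
> (a) Let $\mu^0_1,\dots,\mu^0_n$ be i.i.d. $\mathcal N(0,I)$. For each $k\ge1$, with probability at least $1-2e^{-n}$,
> $$L(\mu^k)\le\frac{n}{\sigma^3\gamma k}+\varepsilon_n .$$
> (b) The loss never increases, and $\lim_kL(\mu^k)\le\varepsilon_n$ for Lebesgue-almost every $\mu^0$.
>
> (c) Every local minimum of $L$ has $L\le\varepsilon_n$.

*Proof.* We use two lemmas, proved in Appendix E. In them, $\kappa=e^{C_1G^2}$ for an absolute constant $C_1$, and $\Delta L$ is the Laplacian in all $nd$ parameters.

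**Lemma 2.2.** For every $\mu$, we have $\gamma\|\nabla^2L\|_{\rm op}\le1/2$.

**Lemma 2.3.** For every $\mu$,
$$\Delta L+\sum_i\beta(\mu_i)\cdot\nabla_{\mu_i}L+\gamma|\nabla^2L|^2\le-\frac{L-\varepsilon_n}{\kappa^2}+R^4\kappa^2n|\nabla L|^2 .$$

At a local minimum, $\nabla L=0$ and $\Delta L\ge0$. Lemma 2.3 then gives (c).

By Lemma 2.2, the GD map is a diffeomorphism, the loss is non-increasing, and
$$\gamma\sum_k|\nabla L(\mu^k)|^2\le2L(\mu^0).$$
Let $q_k$ be the density of $\mu^k$ under the initialization in (a), and define
$$Z_k=\log q_k(\mu^k)-\sum_i\log\rho(\mu_i^k).$$
A change of variables gives $q_{k+1}(\mu^{k+1})=q_k(\mu^k)/\det(I-\gamma\nabla^2L(\mu^k))$. We also have $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, and $\nabla^2\log\rho\succeq-2I$. Hence, with all derivatives taken at $\mu^k$,
$$Z_{k+1}-Z_k\le\gamma\Big[\Delta L+\sum_i\beta(\mu^k_i)\cdot\nabla_{\mu_i}L+\gamma|\nabla^2L|^2\Big]+\gamma^2|\nabla L|^2 .$$
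Apply Lemma 2.3, sum over the steps, and use monotonicity of the loss:
$$\frac{\gamma k}{\kappa^2}\big(L(\mu^k)-\varepsilon_n\big)\le Z_0-Z_k+4R^4\kappa^2nL(\mu^0). \tag{3}$$

Since $\mathbb Ee^{-Z_k}=1$, we have $\mathbb P(Z_k<-t)\le e^{-t}$. By Borel–Cantelli, almost surely $Z_k\ge-2\log k$ for all large $k$. Thus (3) proves (b).

For (a), the event $Z_k\ge-n$ has probability at least $1-e^{-n}$. So does the event $\sum_i|\mu_i^0|^2\le5nd$, by the chi-square Chernoff bound. On the latter event,
$$Z_0\le\sum_i(|\mu_i^0|+R)^2\le n(10d+2R^2),\qquad L(\mu^0)\le3(d\sigma^{-2}+6d+R^2).$$
On both events, (2) shows that $\kappa^2$ times the right side of (3) is at most $n/\sigma^3$. ∎

> **Corollary 2.4.** Fix the teacher and take equality in (2). With probability at least $1-2e^{-n}$,
> $$L(\mu^k)=\widetilde O\Big(\frac1k+\frac1n\Big),\qquad \mathrm{TV}(p_{\mu^k},\bar p)\le e^{2R^2}\sqrt{L(\mu^k)} .$$
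> Here $\widetilde O$ hides teacher-dependent constants and powers of $\log n$. Thus $\widetilde O(1/\varepsilon)$ components and $\widetilde O(1/\varepsilon)$ iterations suffice for loss $\varepsilon$.

The total variation bound follows from (13) below and Cauchy–Schwarz.

### 2.1 Discussion

The student's weights are frozen, yet it recovers arbitrary teacher weights, because GD moves components between modes. No noise is added during training. Avoiding strict saddles would not by itself give such a rate, since noiseless GD can need exponential time to escape them (Du et al., 2017).

The guarantee has costs. The constants are exponential in $G^2$. The iteration count is polynomial in $d$, but the number of components is exponential in $d$. Theorem 2.1 therefore does not replace the polynomial bounds of Tyurin (2026) for locating separated means.

The dimension can be reduced to $r\le\min\{d,m\}$. Let $P$ project onto the span of the teacher means, of dimension $r$. This space is spanned by $\bar m(0)$ and the range of $\bar C(0)$, so the score and its Jacobian at one point determine it. Give the student components covariance $\sigma^2P+(I-P)$, and draw $\mu_i^0\sim\mathcal N(0,P)$. By reflection symmetry the iterates stay in the span, where the loss is exactly the $r$-dimensional loss. The bound in (a) then holds with $r$ in place of $d$.

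### 2.2 Proof technique

For a smooth positive density $p$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p)$. Let $H$ be the Sobolev space of vector fields with norm $\|F\|_H^2=\|F\|^2+\|\nabla F\|^2$. Put
$$s=\nabla\log p,\qquad w=s-\nabla\log\bar p,\qquad L=\|w\|^2,\qquad W=\|w\|_H .$$
Transporting $p$ with velocity $F$ changes $L$ at rate $2\ell(F)$, where
$$\ell(F)=\langle w,F\rangle_H-\langle\bar Cw,F\rangle.$$
Define the slope $S=\sup\{\ell(F):\|F\|_H\le1\}$.

For a Gaussian teacher, $\bar C=0$ and $\ell(w)=W^2$. Up to a factor $n$, this is the quadratic form in the Lyapunov argument of Tyurin (2026), which was our starting point. For a mixture, $I-\bar C$ need not be positive, and this argument breaks down. Gradient dominance still holds.

> **Theorem 2.5 (Gradient dominance).** Let $p$ be any smooth positive density for which the fields $x$ and $s$ lie in $H$. Then, in every dimension,
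> $$\sqrt L\le W\le\kappa S,\qquad\kappa=e^{C_1G^2}.$$

Since $\|F\|\le\|F\|_H$, this implies the Polyak–Łojasiewicz inequality in Wasserstein space. The proof uses a truncation of the field $w\sqrt{\bar p/p}$, for which the curvature of the teacher cancels.

To pass to $n$ components, we show that the first two terms in Lemma 2.3 equal $-2\ell(w)$, up to a self-interaction term and an approximation error. We then write $\ell(w)=S^2+\ell(w_0)$ for a regular field $w_0$. The means can imitate $w_0$, so $\ell(w_0)$ is controlled by $\nabla L$. Both approximation errors are proportional to $\sigma W+1/n$. They can therefore be absorbed, and no bias of order $\sigma$ remains.

### 2.3 Lower bounds

> **Theorem 2.6.**
>
> (a) Under (2), $L(\mu)\ge e^{-4R^2}/(4n)$ for every $\mu$.
>
> (b) Let $d=1$, $\sigma=1$ and $\bar p=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$, with $R$ above an absolute constant. There is a $y$ such that, for every $n$, the point $(y,\dots,y)$ is a local minimum of $L$ with positive definite Hessian and $\mathrm{TV}(p_\mu,\bar p)\ge1/3$.

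The proof is in Appendix F. By (a), in the setting of Corollary 2.4, every local minimum is optimal up to a polylogarithmic factor. For small step sizes, the minimum in (b) attracts an open set of initializations. Hence Theorem 2.1(b,c) cannot hold for unit-variance students.

## 3 Learning Targets That Are Not Mixtures

> **Theorem 3.1.** Let $\bar p=\varphi e^\psi$ be a density with $\psi$ smooth. Suppose that each derivative of $\psi$ of order at least one is bounded, and that $\nabla^2\psi(x)x$ is bounded. Then there is $c=c(\psi,d)>0$ with the following property. If $\sigma\le c(d+\log n)^{-C_0}$ and $\gamma\le\sigma^5n$, the conclusions of Theorem 2.1 hold with $\varepsilon_n$ replaced by
> $$\varepsilon_n+c^{-1}\sigma^2\log^{C_0}(n/\sigma).$$

The proof is in Appendix G. The hypotheses cover logistic regression and Student-$t$ regression under a standard Gaussian prior. The latter posterior can be multimodal. The choice $\sigma=n^{-1/(4d+7)}$ gives limiting loss $\widetilde O(n^{-2/(4d+7)})$.

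## 4 Conclusion

With sufficiently many narrow components, GD on the reverse Fisher divergence recovers any identity-covariance Gaussian mixture, including its weights. We have not determined the best dependence on the teacher and the dimension. It also remains open whether $\sigma$ can be chosen independently of $n$, and whether the same rate holds with stochastic gradients.

## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. Balanov, T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
- K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.
- S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025.
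- J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- J. Fischer. Uniqueness of solutions of the Derrida–Lebowitz–Speer–Spohn equation and quantum drift-diffusion models. *Comm. PDE*, 2013.
- U. Gianazza, G. Savaré, G. Toscani. The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. *Arch. Ration. Mech. Anal.*, 2009.
- T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012, 2024.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
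- A. Jüngel, R. Pinnau. Global nonnegative solutions of a nonlinear fourth-order parabolic equation for quantum systems. *SIAM J. Math. Anal.*, 2000.
- D. Matthes, R. McCann, G. Savaré. A family of nonlinear fourth order equations of gradient flow type. *Comm. PDE*, 2009.
- K. Shah, S. Chen, A. Klivans. Learning mixtures of Gaussians using the DDPM objective. NeurIPS, 2023.
- A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
- Y. Yang, R. Martin, H. Bondell. Variational approximations using Fisher divergence. Preprint, 2019.
- Y. Zhang, W. Xu, M. Zhou, M. Fazel, S. Du. Convergence dynamics of over-parameterized score matching for a single Gaussian. Preprint, 2025.
- Y. Zhang, M. Zhou, W. Xu, M. Fazel, S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.
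- M. Zhou, W. Xu, M. Fazel, S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A Table of Notations

| Notation | Meaning |
|---|---|
| $\bar s$, $v$, $h$ | $\nabla\log\bar p$; $\ s+x=w+\bar m$; $\ \log(p/\bar p)$ |
| $\mathrm{div}_pF$, $\Delta_pf$ | $\nabla\cdot F+s\cdot F$; $\ \Delta f+s\cdot\nabla f$, applied coordinatewise to fields |
| $J$, $\xi$ | independent; uniform on $\{1,\dots,n\}$ and $\mathcal N(0,I)$ |
| $Y$, $X$ | $\mu_J$; $\ Y+\sigma\xi$, which has density $p_\mu$ |
| $\mathbb E_x$, $\mathrm{Cov}_x$, $\mathbb E_i$ | conditioning on $X=x$, or on $J=i$ |
| $r_i(x)$, $\Pi b(x)$ | $\mathbb P(J=i\mid X=x)$; $\ \mathbb E_xb_J$ for $b\in(\mathbb R^d)^n$ |
| $N$ | $\lceil100(d+\log(n/\sigma))\rceil$ |
| $C$ | an absolute constant, independent of $C_0$, that may change between lines |
| $A\lesssim B$ | $A\le(NG)^CB$ |

For any fixed $C$, condition (2) with $C_0$ large implies
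$$\sigma(NG\kappa)^C\le1. \tag{4}$$
We use (4) for finitely many values of $C$.

## B Generic Lemmas

In this section $p=p_\mu$ and (2) holds. Differentiating Bayes' formula gives
$$\sigma s=-\mathbb E_x\xi,\qquad I+\sigma^2\nabla s=\mathrm{Cov}_x(\xi),\qquad\sigma\nabla\Pi b=-\mathrm{Cov}_x(b_J,\xi). \tag{5}$$
For a smooth field $F$, set $\zeta=b_J-F(X)+\sigma\nabla F(X)\xi$. Then (5) yields
$$\nabla\Pi b-\nabla F=\sigma^2\nabla F\,\nabla s-\sigma^{-1}\mathrm{Cov}_x(\zeta,\xi). \tag{6}$$
For $j\ge1$, the function $(j+\log t)^j$ is concave on $t\ge1$. Hence every random variable $V\ge0$ satisfies
$$\mathbb EV^j\le(j+\log\mathbb Ee^V)^j. \tag{7}$$

**Lemma B.1.** Let $\lambda(x)=\log\mathbb E_xe^{|\xi|}$. Then
$$\mathbb E_x|\xi|^j\le(\lambda+j)^j,\qquad\sigma|s|\le\lambda,\qquad\sigma^2|\nabla s|\lesssim(\lambda+2)^2.$$
Moreover, $V=1+\lambda(X)+|\xi|$ satisfies, for $q\le8$,
$$\mathbb E_iV^{2q}\lesssim1,\qquad\mathbb E\big[V^q\mathbf 1_{\max\{\lambda(X),|\xi|\}>N}\big]\lesssim(\sigma/n)^{40}.$$

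*Proof.* The pointwise bounds follow from (5), (7) and Jensen's inequality. Next, $\mathbb Ee^{\lambda(X)}=\mathbb Ee^{|\xi|}\le e^{2d}$, so $\mathbb E_ie^{\lambda(X)}\le ne^{2d}$. Now (7) bounds the moments. The exceptional event has probability at most $2e^{2d-N}$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma B.2.** There is $K=N^C\ge4N$ such that, for multi-indices with $1\le|\alpha|\le N$,
$$\|\partial^\alpha h\|\le(K/\sigma)^{|\alpha|-1}(W+1/n).$$

*Proof.* For $z\in\mathbb C^d$,
$$\frac{p(x+\sigma z)}{p(x)}=e^{-z\cdot z/2}\,\mathbb E_xe^{-z\cdot\xi},\qquad\frac{\bar p(x+\sigma z)}{\bar p(x)}=e^{-\sigma z\cdot x-\sigma^2z\cdot z/2}\sum_a\bar r_ae^{\sigma z\cdot\bar\mu_a}. \tag{8}$$
If $|z|\le1/(4(\lambda+1))$, the expectation and the sum are both within $e^{1/4}-1$ of $1$. On this ball, $h(x+\sigma z)$ is therefore a quadratic polynomial plus a holomorphic function bounded by $1$. Cauchy's estimate gives
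$$\sigma^{|\alpha|}|\partial^\alpha h|\le\alpha!\,\big(4\sqrt d(\lambda+1)\big)^{|\alpha|}\qquad(|\alpha|\ge3).$$
With (7) and $d\le N$, this yields $\sigma^{2N+1}\|\nabla^{2N}w\|\le N^{CN}$.

Expand $w(\mu_i+\sigma\xi)$ in Hermite polynomials of $\xi$. Let $c_k$ be the squared norm of the degree-$k$ part, averaged over $i$. Writing $(k)_j=k(k-1)\cdots(k-j+1)$, we have
$$\sigma^{2j}\|\nabla^jw\|^2=\sum_k(k)_jc_k.$$
Let $j\le N$. If $k\le K^2$, then $(k)_j\le K^{2j}$. Otherwise $(k)_j\le(2/K^2)^N(k)_{2N}$. Thus
$$\sigma^j\|\nabla^jw\|\le K^j\|w\|+\sigma^{-1}(\sqrt2N^C/K)^N .$$
If $K$ is a large enough power of $N$, the last term is at most $\sigma^{-1}e^{-N}\le1/n$. ∎

## C Derivatives of the Reverse Fisher Divergence

For a density $q$, write $U_q=|\nabla\log q|^2+2\Delta\log q$. Define
$$g=U_{\bar p}-U_p,\qquad\Psi=\tfrac12\nabla U_{\bar p}-x=\bar C\bar m-\bar m-\bar Cx+\nabla\operatorname{tr}\bar C .$$
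Direct differentiation gives
$$\mathrm{div}_pw=\tfrac12(|w|^2-g),\qquad\tfrac12\nabla g=w-\Delta_pw-\bar Cw=v-\Delta_pv+\Psi. \tag{9}$$
Integrating by parts, for compactly supported Lipschitz $F$,
$$\ell(F)=\langle v,F\rangle_H+\langle\Psi,F\rangle=\tfrac12\langle\nabla g,F\rangle=-\tfrac12\langle g,\mathrm{div}_pF\rangle. \tag{10}$$
The first equality extends to all $F\in H$ by density and the next lemma.

**Lemma C.1.** We have $|\bar m|\le R$, $\operatorname{tr}\bar C\le R^2$ and $|\Psi|\le G$.

*Proof.* The first two bounds are immediate. Also $\nabla\operatorname{tr}\bar C=\sum_a\bar r_a|\bar\mu_a-\bar m|^2(\bar\mu_a-\bar m)$ has norm at most $2R^3$.

Put $t_a=\max_bx\cdot\bar\mu_b-x\cdot\bar\mu_a\ge0$. Then $\bar r_a\le(\omega_a/\omega)e^{R^2/2-t_a}$, so $\sum_a\bar r_ae^{t_a}\le e^{R^2/2}/\omega$. Since $\bar Cx=-\sum_a\bar r_at_a(\bar\mu_a-\bar m)$, Cauchy–Schwarz and (7) give
$$|\bar Cx|\le R\big(2+R^2/2+\log(1/\omega)\big).$$
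Adding the four terms proves the claim. ∎

**Lemma C.2 (Truncation).** For $z\in H$, let $F=(1-G/|z|)_+z$. Then
$$\|F\|_H^2\le\langle z,F\rangle_H+\langle\Psi,F\rangle .$$
On $\{|z|\ge2G\}$, we also have $|z|\le2|F|$ and $|\nabla z|\le2|\nabla F|$.

*Proof.* Where $|z|>G$, the map $z\mapsto F$ has a symmetric Jacobian with eigenvalues in $[1-G/|z|,1]$. This gives the last assertion, and also $\nabla z:\nabla F\ge|\nabla F|^2$. Finally, $(z+\Psi)\cdot F\ge(|z|-G)_+^2=|F|^2$. ∎

**Proposition C.3.** Let $p=p_\mu$ and $T=I-(\xi+\sigma s(X))\xi^\top$. Then
$$\nabla L\cdot b=2\ell(\Pi b),\qquad\nabla^2L=\tfrac1n\operatorname{diag}(A_1,\dots,A_n)+Q,$$
where
$$A_i=\mathbb E_i\nabla^2g(X),\qquad b^\top Qb=2\sigma^{-4}\|\mathbb E_x[Tb_J]\|^2.$$
In particular,
$$\Delta L=-2\ell(s)+\operatorname{tr}Q. \tag{11}$$

*Proof.* All derivatives of $\log p_\mu$ grow at most polynomially in $x$, locally uniformly in $\mu$. This justifies differentiating under the integral and integrating by parts.

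We have $L=\int|\nabla p|^2/p+\int pU_{\bar p}$. Along the line $\mu+tb$,
$$\dot L=\int g\dot p,\qquad\ddot L=\int g\ddot p+2\|\nabla(\dot p/p)\|^2 .$$
Here
$$\dot p=-\nabla\cdot(p\,\Pi b)=\sigma^{-1}p\,\mathbb E_x[b_J\cdot\xi],\qquad\ddot p=\frac1n\sum_ib_i^\top\nabla^2\varphi_\sigma(\cdot-\mu_i)b_i .$$
Differentiating in $x$ gives $\nabla(\dot p/p)=\sigma^{-2}\mathbb E_x[Tb_J]$. Finally, $\frac1n\sum_i\operatorname{tr}A_i=\int p\Delta g=-\langle\nabla g,s\rangle=-2\ell(s)$. ∎

## D Proof of Theorem 2.5

From $W^2=\ell(w)+\langle\bar Cw,w\rangle\le SW+R^2L$ we get
$$W\le S+R\sqrt L. \tag{12}$$
It therefore suffices to prove $S\ge\tau^2\sqrt L$ for $\tau=e^{-C_2G^2}$, where $C_2$ is a large absolute constant. Suppose instead that $S<\tau^2\sqrt L$.

Let $u=\sqrt{p/\bar p}$. Then $\nabla u=uw/2$ and $\int|\nabla u|^2\bar p=L/4$. Bardet et al. (2018, Theorem 1.2) show that the convolution of $\varphi$ with any probability measure supported in the ball of radius $R$ has Poincaré constant at most $C_P:=e^{4R^2}$. Since $\int u^2\bar p=1$, it follows that
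$$\int(u-1)^2\bar p\le2\operatorname{Var}_{\bar p}(u)\le C_PL/2 . \tag{13}$$
This bound does not use the supposition on $S$. It gives $\bar p(u<1/2)\le2C_PL$.

**Step 1: the score error is essentially bounded.** Let $E=\{|v|\ge2G\}$. Lemma C.2 with $z=v$, together with (10), gives $\|F\|_H\le S$ for the truncated field $F$. Hence
$$\int_Ep\,(|v|^2+|\nabla v|^2)\le4S^2.$$
Let $\chi=\min\{1,(3-|v|/G)_+\}$. It equals $1$ off $E$, and $|w|\le4G$ on its support. On $E$ we have $|w|\le\frac32|v|$. Therefore
$$\big\||w|\,|\nabla\chi|\big\|\le8S,\qquad\int p(1-\chi)|w|^2\le9S^2. \tag{14}$$
By (9), $g$ is square integrable on $\{|v|\le3G\}$. This justifies the integrations by parts below, by inserting a spatial cutoff and letting it tend to $1$.

**Step 2: a direction without a curvature term.** Put $a=1/(u+\tau)$ and $F=a\chi^2w$. By (12) and (14), $\|F\|_H\le CG\sqrt L/\tau$. Hence $\ell(F)\le CG\tau L$. Using (9) and $1-au=\tau a$,
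$$\mathrm{div}_pF=-\tfrac12a\chi^2g+\tfrac12\tau a^2\chi^2|w|^2+2a\chi\,w\cdot\nabla\chi .$$
Define
$$\Gamma^2=\int pa\chi^2g^2,\qquad\Theta^2=\int p\tau^2a^3\chi^2|w|^4.$$
Then (10), (14) and Cauchy–Schwarz give
$$\Gamma^2\le4\ell(F)+\Gamma\Theta+32\,\Gamma\tau^{-1/2}S .$$
On $\{u\ge1/2\}$ we have $a\le2$. On $\{u<1/2\}$ we have $p\tau^2a^3\le\tau\bar p$. So
$$\Theta^2\le128\tau^2G^2L+2\tau(4G)^4C_PL,$$
and consequently
$$\Gamma^2\le CG^4C_P\tau L. \tag{15}$$

**Step 3: recovering the loss where $u$ is moderate.** Let $M=2\omega^{-1/2}e^{64G^2}$ and $\phi=(\min\{u,M\}-1)/u$. By (9),
$$\mathrm{div}_p(\phi\chi w)=\tfrac12\chi\big(\mathbf 1_{u<M}|w|^2-\phi g\big)+\phi\,w\cdot\nabla\chi .$$
We have $u^2\phi^2\le(u-1)^2$ and $u^3\phi^2\le M(u-1)^2$. By (13), both $\|\phi\|^2$ and $\int p\phi^2/a$ are at most $MC_PL$. Integrating the identity against $p$ gives
$$\int_{u<M}p\chi|w|^2\le(\Gamma+16S)\sqrt{MC_PL}. \tag{16}$$

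**Step 4: the region where $u$ is large.** Decompose the entropy over the teacher components and apply the Gaussian log-Sobolev inequality to each. This gives
$$\operatorname{Ent}_{\bar p}(f^2)\le2\int|\nabla f|^2\bar p+\log(1/\omega)\int f^2\bar p .$$
Take $f=(u-M/2)_+$. Markov's inequality gives $\bar p(f>0)\le4/M^2$, so Jensen's inequality gives $\operatorname{Ent}_{\bar p}(f^2)\ge\log(M^2/4)\int f^2\bar p$. Hence
$$p(u\ge M)\le4\int f^2\bar p\le\frac{2L}{\log(\omega M^2/4)}=\frac L{64G^2},$$
and therefore $\int_{u\ge M}p\chi|w|^2\le L/4$.

Combining this with (14)–(16), we obtain
$$\tfrac34L\le CG^2C_P\sqrt{M\tau}\,L.$$
Since $L>0$ and $M,C_P\le e^{CG^2}$, this is a contradiction when $C_2$ is large. ∎

## E Missing Steps in the Proof of Theorem 2.1

Throughout, $p=p_\mu$ and (2) holds. The score $s$ grows at most linearly and has a bounded Jacobian, so Theorem 2.5 applies.

### E.1 The Hessian

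**Lemma E.1.** For every $\mu$,
$$\|\nabla^2L\|_{\rm op}\lesssim\frac1{\sigma^4n},\qquad\operatorname{tr}Q\lesssim\sigma^2L+\frac1{\sigma^{4d+4}n},\qquad|\nabla^2L|^2\lesssim\frac{W^2+\operatorname{tr}Q}{\sigma^4n}.$$

The first bound, together with (2) and (4), proves Lemma 2.2.

*Proof.* **Operator norm.** Gaussian integration by parts gives
$$A_i=2I+2\sigma^{-1}\mathbb E_i[\Psi\xi^\top]-\sigma^{-2}\mathbb E_i[U_p(\xi\xi^\top-I)].$$
By Lemmas B.1 and C.1, $|A_i|\lesssim\sigma^{-4}$. By Jensen's inequality,
$$b^\top Qb\le\frac2{\sigma^4n}\sum_i|b_i|^2\,\mathbb E_i|T|^2\lesssim\frac{|b|^2}{\sigma^4n}.$$

**Trace.** We have $\operatorname{tr}Q=2\sigma^{-4}\mathbb E[r_J(X)|T|^2]$. The event $\max\{\lambda,|\xi|\}>N$ contributes $\lesssim1/n$. Off this event, $|T|\lesssim1$, and we split according to $|X|$.

Since $p\sum_ir_i^2\le\max_ipr_i\le(2\pi\sigma^2)^{-d/2}/n$,
$$\mathbb E\big[r_J(X)\mathbf 1_{|X|\le\sigma^{-3}}\big]\le\sigma^{-4d}/n .$$
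If $|X|>\sigma^{-3}$ and $\lambda\le N$, then $|w|\ge|X|-R-N/\sigma\ge\sigma^{-3}/2$. This has probability at most $4\sigma^6L$. The trace bound follows.

**Frobenius norm.** Write $A_i=\sigma^{-1}\mathbb E_i[\nabla g\,\xi^\top]$, substitute (9), and integrate the Laplacian by parts once:
$$A_i=2\sigma^{-1}\mathbb E_i\big[((I-\bar C)w-\nabla w\,s)\xi^\top\big]-2\sigma^{-2}\mathbb E_i\big[\nabla w(\xi\xi^\top-I)\big].$$
Cauchy–Schwarz and Lemma B.1 give $\frac1n\sum_i|A_i|^2\lesssim\sigma^{-4}W^2$. Also $|Q|^2\le\|Q\|_{\rm op}\operatorname{tr}Q$, because $Q\succeq0$. ∎

### E.2 The regular part of the score error

Let $w_0\in H$ be the unique field with $\langle w_0,F\rangle_H=\langle\bar Cw,F\rangle$ for all $F\in H$. Then $\ell(F)=\langle w-w_0,F\rangle_H$, so
$$\ell(w)=S^2+\ell(w_0),\qquad\|w_0\|_H\le R^2W. \tag{17}$$

**Lemma E.2.** Let $b_i=\mathbb E_iw_0(X)$. Then $|b|\le\sqrt nR^2W$ and $\|\Pi b-w_0\|_H\lesssim\sigma W+1/n$.

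*Proof.* The first claim follows from Jensen's inequality and (17).

**Regularity.** By (10), the field $z=w_0+\bar m$ satisfies $\langle z,F\rangle_H+\langle\Psi,F\rangle=0$ for all $F\in H$. Lemma C.2 gives $|z|\le G$, so $|w_0|\le2G$. By elliptic regularity, $w_0$ is smooth, and $\Delta_pw_0=w_0-\bar Cw$. In particular, $\|\Delta_pw_0\|\lesssim W$.

Let $f$ be a coordinate of $w_0$. The integrated Bochner identity reads
$$\|\nabla^2f\|^2=\|\Delta_pf\|^2+\langle\nabla f,(\nabla s)\nabla f\rangle .$$
It applies to $f$ because $\nabla s$ is bounded and $C_c^\infty$ is a core for $\Delta_p$ (Bakry et al., 2014, Section 3.2).

Next, integrate $\mathrm{div}_p(\vartheta^4f|\nabla f|^2\nabla f)$ against $p$, where $\vartheta$ is a spatial cutoff. Apply Cauchy–Schwarz, and let $\vartheta\uparrow1$ with $\sup|\nabla\vartheta|\to0$. This gives
$$\big\||\nabla f|^2\big\|\le2G\big(\|\Delta_pf\|+2\|\nabla^2f\|\big).$$
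Since $\nabla s\preceq\nabla w+R^2I$, the two displays imply $\|\nabla^2f\|^2\lesssim W^2+W\|\nabla^2f\|$. Therefore
$$\|\nabla^2w_0\|+\big\||\nabla w_0|^2\big\|\lesssim W. \tag{18}$$

**Approximation.** By Jensen's inequality and the Gaussian Poincaré inequality,
$$\|\Pi b-w_0\|^2\le\mathbb E|b_J-w_0(X)|^2\le\sigma^2\|\nabla w_0\|^2 .$$
For the gradient we use (6) with $F=w_0$. Given $J=i$, write
$$\Phi(\xi):=w_0(\mu_i+\sigma\xi)=b_i+(\mathbb E\nabla\Phi)\xi+\Phi_2(\xi).$$
Then $\Phi_2$ and $\nabla\Phi_2$ have mean zero, and $\zeta=-\Phi_2+(\nabla\Phi_2)\xi$. Gaussian integration by parts gives $\mathbb E|\xi|^2f^2\le2d\,\mathbb Ef^2+4\mathbb E|\nabla f|^2$ for any $f$. Together with the Poincaré inequality, this yields
$$\mathbb E|\zeta|^2\le Cd\sigma^4\|\nabla^2w_0\|^2\lesssim\sigma^4W^2 .$$
On $\{\lambda\le N\}$, the covariance term in (6) therefore has norm $\lesssim\sigma W$.

On the same set, $|\nabla w|\lesssim\sigma^{-2}$ and $|\nabla s|\lesssim1+|\nabla w|$. By (18), the other term in (6) satisfies
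$$\sigma^4\int_{\lambda\le N}p\,|\nabla w_0|^2|\nabla s|^2\lesssim\sigma^4W^2+\sigma^2\big\||\nabla w_0|^2\big\|\,\|\nabla w\|\lesssim\sigma^2W^2 .$$

On $\{\lambda>N\}$ we bound the two gradients separately. By (5), $|\nabla\Pi b|\le2G(\lambda+2)/\sigma$, which contributes $\lesssim1/n$ by Lemma B.1. By (18) and Hölder's inequality,
$$\|\nabla w_0\mathbf 1_{\lambda>N}\|\lesssim\sqrt W(\sigma/n)^{10}\le\sigma W+1/n.\qquad∎$$

### E.3 The teacher's score

**Lemma E.3.** The field $D(x)=\mathbb E_x\beta(Y)-\bar s(x)$ satisfies $\|D\|_H\lesssim\sigma W+1/n$.

*Proof.* Let $\bar{\mathbb E}_x$ denote conditioning on $Y+\sigma\xi=x$ when $Y\sim\rho$. The formulas in (5) and the first formula in (8) hold in this model, with $\bar p$ in place of $p$. Also $\bar s=\bar{\mathbb E}_x\beta(Y)$. Under $\bar{\mathbb E}_x$, the law of $\xi$ is
$$\sum_a\bar r_a(x)\,\mathcal N\big(\sigma(x-\bar\mu_a),(1-\sigma^2)I\big). \tag{19}$$

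Write $\beta(y)=-y/(1-\sigma^2)+\beta_0(y)$. The field $\beta_0$ is a softmax average of the vectors $\bar\mu_a/(1-\sigma^2)$, which have norm at most $2R$. So it is $4R^2$-Lipschitz. It is also holomorphic and bounded by $4R$ on the complex ball of radius $1/(8R)$ around each real point.

For fixed $x$, put $\theta(\xi)=\beta_0(x-\sigma\xi)-\beta_0(x)$. Then $D=-\sigma^2w/(1-\sigma^2)+D_0$, where
$$D_0=\mathbb E_x\theta-\bar{\mathbb E}_x\theta,\qquad\sigma\nabla D_0=\overline{\mathrm{Cov}}_x(\theta,\xi)-\mathrm{Cov}_x(\theta,\xi).$$
It remains to bound $D_0$. Let $\Omega=\{\lambda\le N,\ \sigma|w|\le1\}$.

**Outside $\Omega$.** The Lipschitz bound and (19) give $|D_0|+|\nabla D_0|\lesssim(\lambda+2)^2$ everywhere. The set $\{\lambda>N\}$ thus contributes $\lesssim1/n$. On the rest of $\Omega^c$, the bound is $\lesssim\sigma|w|$.

**Comparing moments on $\Omega$.** Here $\sigma|x|\le N+2$, so (19) gives $\log\bar{\mathbb E}_xe^{|\xi|}\le2N$. For a power series $f=\sum_\alpha f_\alpha z^\alpha$, define the submultiplicative seminorm
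$$[f]=\sum_{|\alpha|\le N}|f_\alpha|(dK)^{-|\alpha|},$$
with $K$ from Lemma B.2. Let
$$\mathcal M(z)=\mathbb E_xe^{-z\cdot\xi},\qquad\bar{\mathcal M}(z)=\bar{\mathbb E}_xe^{-z\cdot\xi},\qquad\eta(z)=h(x+\sigma z)-h(x).$$
Jensen's inequality gives $[\mathcal M],[\bar{\mathcal M}]\le e$, and (8) gives $\mathcal M=\bar{\mathcal M}e^\eta$. Thus
$$[\mathcal M-\bar{\mathcal M}]\le\min\{e(e^{[\eta]}-1),2e\}\le6[\eta].$$
Reading off coefficients,
$$|\mathbb E_x\xi^\alpha-\bar{\mathbb E}_x\xi^\alpha|\le6(NdK)^{|\alpha|}[\eta]\qquad(|\alpha|\le N). \tag{20}$$
Viewed as a function of $x$, the quantity $[\eta]$ satisfies, by Lemma B.2,
$$\big\|[\eta]\big\|\le\frac\sigma K(W+1/n)\sum_\alpha\frac{d^{-|\alpha|}}{\alpha!}\le\sigma(W+1/n). \tag{21}$$

**Expanding $\theta$ on $\Omega$.** By Taylor's theorem and Cauchy's estimate, $\theta=\sum_{1\le|\alpha|<N}c_\alpha\xi^\alpha+\theta_N$, where
$$|c_\alpha|\le4R(8R\sqrt d\,\sigma)^{|\alpha|},\qquad|\theta_N|\le4R(8R\sigma|\xi|)^N .$$
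By (7) and (4), the expectation of $|\theta_N|(1+|\xi|)$ under either conditional law is at most $32RN(32RN\sigma)^N\le\sigma/n$.

There are at most $d^j$ multi-indices of order $j$. Applying (20) term by term gives a geometric series whose ratio is $\lesssim\sigma$, hence at most $1/2$. We obtain
$$|\mathbb E_x\theta-\bar{\mathbb E}_x\theta|+|\mathbb E_x\theta\xi^\top-\bar{\mathbb E}_x\theta\xi^\top|\lesssim\sigma[\eta]+\sigma/n .$$
Moreover, $|\mathbb E_x\xi|\le N$, $|\bar{\mathbb E}_x\theta|\lesssim\sigma$ and $|\mathbb E_x\xi-\bar{\mathbb E}_x\xi|=\sigma|w|$. Therefore, on $\Omega$,
$$|D_0|+|\nabla D_0|\lesssim[\eta]+\sigma|w|+1/n .$$
Now (21) completes the proof. ∎

### E.4 Proof of Lemma 2.3

By Proposition C.3, $\sum_i\beta(\mu_i)\cdot\nabla_{\mu_i}L=2\ell(\bar s+D)$. Take $b$ from Lemma E.2. Using (11) and (17),
$$\begin{aligned}\Delta L+\sum_i\beta(\mu_i)\cdot\nabla_{\mu_i}L&=-2\ell(w)+2\ell(D)+\operatorname{tr}Q\\&=-2S^2-\nabla L\cdot b+2\ell(D+\Pi b-w_0)+\operatorname{tr}Q .\end{aligned}$$
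Theorem 2.5 gives $\sqrt L\le W\le\kappa S$. Hence
$$|\nabla L\cdot b|\le R^2\kappa S\sqrt n\,|\nabla L|\le\tfrac14S^2+R^4\kappa^2n|\nabla L|^2 .$$
By Lemmas E.1–E.3 and $\gamma\le\sigma^5n$,
$$2|\ell(D+\Pi b-w_0)|+\operatorname{tr}Q+\gamma|\nabla^2L|^2\lesssim\sigma\kappa^2S^2+\frac Sn+\frac1{\sigma^{4d+4}n}.$$
By Young's inequality and (4), the left side is at most $\frac34S^2+\varepsilon_n/\kappa^2$. Adding these bounds and using $S^2\ge L/\kappa^2$ proves the lemma. ∎

## F Proof of Theorem 2.6

**(a)** Let $y$ be the largest first coordinate of a student mean. By (5), $s_1\le-(x_1-y)/\sigma^2$.

Suppose first that $y+R\le1/(4\sigma)$. For $x_1\ge y+\sigma$,
$$w_1\le-(x_1-y)(\sigma^{-2}-1)+y+R\le-1.$$
This half-space has $p$-mass at least $0.15/n$, which gives the claim.

Otherwise, let $A=\{x_1\ge1/(4\sigma)-R\}$. Then $p(A)\ge1/(2n)$, while (4) gives
$$\bar p(A)\le\exp\big(-\tfrac12(\tfrac1{4\sigma}-2R)^2\big)\le\frac1{8n}.$$
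By (13),
$$C_PL/2\ge\big(\sqrt{p(A)}-\sqrt{\bar p(A)}\big)^2\ge\frac1{8n}.$$

**(b)** Here $\bar m(x)=R\tanh(Rx)$. For $q=1,2$, let $e_q(y)=\mathbb E(R-\bar m(y+\xi))^q$. Then
$$\Lambda(y):=L(y,\dots,y)=(y-R)^2+2(y-R)e_1(y)+e_2(y).$$
At this point, $\nabla_{\mu_i}L=\Lambda'(y)/n$ by symmetry. Proposition C.3 holds for every $\sigma$. Since $\Lambda(y)=1+\mathbb EU_{\bar p}(y+\xi)$ and $U_p=(x-y)^2-2$, it gives $A_i=\Lambda''(y)-2$ and $Q\succeq0$.

Let $\mathrm{He}_j$ be the $j$th monic Hermite polynomial. Substituting $x=t/R$, we have for $j\le2$
$$e_q^{(j)}(y)=R^{q-1}\varphi(y)\int(1-\tanh t)^q\,\mathrm{He}_j(t/R-y)\,e^{ty/R-t^2/(2R^2)}\,dt .$$
Let $R\to\infty$. Dominated convergence gives, uniformly over $|y-R|\le1$,
$$e_q^{(j)}(y)=(-1)^jR^{q+j-1}\varphi(y)(c_q+o(1)),\qquad c_q=\int(1-\tanh t)^qe^t\,dt\in(0,\infty).$$
Hence $\Lambda'(R\pm1)=\pm2+o(1)$, and throughout this interval
$$\Lambda''(y)-2=R^3\varphi(y)(c_2+o(1))>0.$$
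So $\Lambda'$ has a zero $y$ in the interval, and $\nabla^2L\succ0$ there for every $n$. The teacher gives $(-\infty,0)$ mass $1/2$, while the student gives it mass at most $1/6$. ∎

## G Proof of Theorem 3.1

Set $\bar m=\nabla\psi$, $\bar C=\nabla^2\psi$, $\rho=\bar p$ and $\beta=\bar s$. Choose $G\ge R\ge1$ such that
$$|\psi(0)|,\ |\bar m|,\ |\nabla^3\psi|\le R,\qquad|\bar C|\le R^2,\qquad|\Psi|\le G.$$
This is possible by hypothesis, and it replaces Lemma C.1. The sign of $\bar C$ was not used in Appendices D, E.1 or E.2. The mixture structure entered in three further places.

**Gradient dominance.** A Lipschitz perturbation of a strongly convex potential satisfies a log-Sobolev inequality (see Bardet et al., 2018). Thus $\operatorname{Ent}_{\bar p}(f^2)\le C_{LS}\int|\nabla f|^2\bar p$ for some finite $C_{LS}$. This implies a Poincaré inequality, so (13) holds with some finite $C_P\ge1$. In Step 4 of Appendix D it gives $p(u\ge M)\le C_{LS}L/\log(M^2/4)$. Choosing $M$ large and then $\tau$ small proves Theorem 2.5 with $\kappa$ depending on $\psi$. Taking $c$ small ensures (4).

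**The teacher's score.** We replace Lemmas B.2 and E.3 by a direct estimate. Since $\bar s$ is Lipschitz, $\|D\|\lesssim\sigma$. Apply (6) with $F=\bar s$ and $b_i=\bar s(\mu_i)$. Taylor's theorem gives $|\zeta|\le R\sigma^2|\xi|^2$, so
$$\|D\|_H\lesssim\sigma+\sigma^2W.$$
In Appendix E.4, Young's inequality now leaves an extra term $\lesssim\sigma^2$. Lemma 2.3 therefore holds with $\varepsilon_n+\kappa^2(NG)^C\sigma^2$ in place of $\varepsilon_n$. For small $c$, this is at most the quantity in the theorem.

**The entropy step.** Now $\nabla^2\log\rho\succeq-2R^2I$. The last term in the bound on $Z_{k+1}-Z_k$ becomes $R^2\gamma^2|\nabla L|^2$, and (3) still holds with the enlarged $\varepsilon_n$. On the event $\sum_i|\mu_i^0|^2\le5nd$,
$$Z_0=-\sum_i\psi(\mu_i^0)\le nR(1+\sqrt{5d}).$$
The rest of the proof of Theorem 2.1 is unchanged. ∎
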